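# Optimal Evolution Time and Copy Complexity for Gradients of Quantum Neural Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjoint-state algorithm of Cao, Jin and Liu estimates the gradient of a quantum neural ODE or PDE from independent shots. Each shot consumes one copy of the input states and evolution time $T$. We show that the accuracy guaranteed by $Q^2$ shots can be reached in evolution time $O(QT)$, for all parameters at once. There is no logarithmic overhead, and the generators may be unbounded. For bounded generators and Euclidean error $\delta$, we then determine both resources for every ansatz at high precision. The optimal evolution time is $\Theta(T\Gamma/\delta)$ and the optimal number of copies is $\Theta(\Xi^2/\delta^2)$, where $\Gamma$ and $\Xi$ are two norms of the Jacobian of the control schedules. One algorithm attains both bounds.

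## I. Introduction

Training a parameterised dynamical system takes many gradients, and for a quantum system each is paid for in experiments. Cao, Jin and Liu [1] studied this cost for quantum neural ordinary and partial differential equations (QNODEs and QNPDEs). A state evolves for time $T$ under

$$H(t,\theta)=H_0(t)+\sum_{k=1}^K f_k(t,\theta)H_k,\qquad \theta\in\mathbb R^M,\tag{1}$$

where we have collected the terms that do not depend on $\theta$ into a drift $H_0$. Their main theorem writes the gradient as a time integral of expectation values in a forward state and an adjoint state. If $\|H_k\|\le1$ and $|\partial f_k/\partial\theta_m|\le\alpha$, their leading cost for error $\delta$ in every component is $O((\alpha KT/\delta)^2\log 2M)$ shots.

A shot spends two resources, copies and evolution time, and earlier methods economise on one of them at a time. Jordan's algorithm [2], as developed by Gilyén, Arunachalam and Wiebe [3], has Heisenberg scaling $1/\delta$. For schedules linear in $\theta$, its direct application takes $\widetilde O(\sqrt M\,\alpha KT/\delta)$ runs and needs state-preparation circuits. Li and Wang [4] used it for the nodal values of a single control field. Related results count state preparations in the estimation of many means [5–7]. In the other direction, shadow tomography needs a number of copies only polylogarithmic in $M$ [8], now independently of the dimension [9, 10] and in polynomial time [11]. It does not give Heisenberg scaling in the evolution time.

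This paper improves the algorithm of [1] in three ways.

- **(Square-root evolution time):** The number of passes through the dynamics becomes the square root of the leading shot count of [1], in both $L_\infty$ and $L_2$ error. The factor $\sqrt M$ above disappears, and copies of the input states still suffice.
- **(No trade-off between the resources):** At high precision, the number of copies can be lowered to its own optimum while the evolution time stays optimal. For a layered quantum neural network this saves a factor $M$.
- **(Optimality for every ansatz):** The Euclidean lower bounds hold for each fixed choice of schedules, and they match up to absolute constants.

**Table I.** Results for Euclidean error $\delta\le\Gamma$. The norms $\Xi\le\Gamma$ and the rank $n\le M$ are defined in Section II.

| Result | Evolution time$/T$ | Copies |
|---|---|---|
| Sampling the formula of [1] | $O(\Gamma^2/\delta^2)$ | $O(\Gamma^2/\delta^2)$ |
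| Theorem 2 | $O(\Gamma/\delta)$ | $O(\Gamma^2/\delta^2)$ |
| Theorem 3 | $O(\Gamma/\delta+n^4)$ | $O(\Xi^2/\delta^2+n^4)$ |
| Theorem 4 (lower bounds) | $\Gamma/(7\delta)-8n$ | $\Xi^2/(40\delta^2)-10n$ |

The main new tool is a quantum walk that runs in both directions along the time axis. It produces the exact Cayley transform of a sum of noncommuting observables located at different times. Its cost is set by the action of the partial sums on the state.

The walk is a transducer in the sense of Belovs, Jeffery and Yolcu [12]. Kothari and O'Donnell [13] used Cayley phases for mean estimation, and Tang [14] extended this to vectors. Cayley transducers for simulation and for linear combinations of unitaries appear in [15–17]. We also use the symmetric-subspace reflection of Ji, Liu and Song [18], collective pointer measurements as in Sinha [19], and a pilot stage as in asymptotic state estimation [20]. The lower bounds combine a bandwidth argument in the spirit of [21] with the integration by parts behind the van Trees inequality [22].

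Section II fixes the model. Section III states the results and compares costs. The proofs are in the appendices.

## II. Background

### A. Notation and the adjoint formula

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Constants in $O(\cdot)$ are absolute.

Fix $\theta$, and let $U(s,s')$ be the propagator from time $s$ to time $s'$, in either order. As in [1], assume that $\delta\mathcal L/\delta\rho=A_Ta_T$ at the final state, with $A_T$ known and $a_T$ a density matrix. Let $\rho(s)$ be $\rho_0$ evolved from $0$ to $s$, and let $a(s)$ be $a_T$ evolved from $T$ back to $s$.

Put $\Omega=[0,T]\times\{1,\dots,K\}$. Integration over $\Omega$ includes the sum over $k$. The Jacobian $J(s,k)=\nabla_\theta f_k(s,\theta)$ is assumed known, integrable and nonzero. Theorem 3 of [1] states that

$$\nabla\mathcal L=2A_T\,g,\qquad g=\int_\Omega J\,r,\tag{2}$$

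where, with $B_k=\mathcal C_{\rm swap}(\sigma_y\otimes H_k\otimes\mathbf 1)\mathcal C_{\rm swap}$,

$$r(s,k)=\operatorname{tr}\big[B_k\,(|+\rangle\langle+|\otimes a(s)\otimes\rho(s))\big]=\tfrac i2\operatorname{tr}\big([H_k,a(s)]\rho(s)\big).$$

All errors refer to $g$, as they do in [1]. For unbounded generators we estimate the same integral, which gives the gradient whenever (2) is valid.

**Assumption 1.** The propagator is strongly continuous, the $H_k$ are self-adjoint, and $\operatorname{tr}(H_k^2\rho(s))\le1$ and $\operatorname{tr}(H_k^2a(s))\le1$ for all $s,k$. In infinite dimension, $\rho_0$ and $a_T$ are pure or are supplied with purifications.

Let $n$ be the dimension of the essential span of $J$. We identify this span isometrically with $\mathbb R^n$ when convenient. Define

$$\Gamma=\int_\Omega|J|,\qquad \Xi=\sup_{|v|\le1}\Big\|\int_\Omega J\,v^\top\Big\|_F .$$

Here $v$ ranges over measurable maps into the unit ball of any real Hilbert space. Projecting onto the row space of $\int Jv^\top$ shows that $\mathbb R^n$ suffices. We have

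$$\Xi\le\Gamma\le\sqrt n\,\Xi,\qquad \int_\Omega|J\cdot e|\le\Xi|e|\quad\text{for every vector }e.\tag{3}$$

The first bound is the triangle inequality. For the second, take $v=J/|J|$, so that $\int Jv^\top$ has trace $\Gamma$. For the third, take $v=\operatorname{sign}(J\cdot e)$.

### B. Resources

A *copy* means one $\rho_0$ and one $a_T$. A *call of length* $\tau$ applies

$$\sum_c|c\rangle\langle c|\otimes U(s_c,s_c'),\qquad |s_c-s_c'|\le\tau .$$

The *evolution time* $\mathcal T$ is the sum of the lengths of all calls. A shot of [1] therefore uses one copy and evolution time $T$. Evolution controlled by a quantum clock is also used in [1, Theorem 5].

The $H_k$ are known, while the drift and the states need not be. Known operations are not charged. These include functions of $B_k$, operations on ancillary qumodes and joint operations on stored copies.

## III. Gradient estimation algorithms for QNODE and QNPDE

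### A. Quantum gradient algorithm: optimal evolution time

Let $q$ be a probability density on $\Omega$, positive where $J\neq0$, such that

$$\mathsf M_q=\int_\Omega JJ^\top/q$$

is finite. Draw $(s,k)$ from $q$, run one shot of [1], and multiply the outcome by $J/q$. The average of $Q^2$ such shots has mean $g$ and covariance at most $\mathsf M_q/Q^2$.

**Theorem 2 (Square-root evolution time).** *Under Assumption 1, for every such $q$ and every $Q\ge1$, there is an algorithm with evolution time $O(QT)$ and $O(Q^2)$ copies whose output is within total variation distance $1/10$ of the Gaussian law $\mathcal N(g,\mathsf M_q/Q^2)$.*

*Proof.* See Appendix B.2. ∎

The algorithm prepares a Gaussian pointer with position covariance $\mathsf M_q/Q^2$. It applies the phase $e^{-ip\cdot g}$, where $p$ is the pointer momentum, and measures the position. The phase is synthesised by the walk of Appendix A. We make two remarks.

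- *Choice of $q$:* For $q=|J|/\Gamma$ one has $\operatorname{tr}\mathsf M_q=\Gamma^2$, which gives the second row of Table I.
- *Regularity:* Neither smoothness of the schedules nor a bound on the drift is needed. Only second moments of the generators enter, so quadrature operators in a QNPDE are allowed.

### B. Quantum gradient algorithm: optimal evolution time and copies

Theorem 2 uses so many copies that they are hardly disturbed. With fewer copies, the same circuit couples the pointer to all of them collectively, although only one register passes through the dynamics. A pilot experiment tells us how to widen the pointer so that its back-action stays below the shot noise.

**Theorem 3 (Both resources at once).** *Suppose in addition that $\|H_k\|\le1$. For every $\delta>0$ there is an algorithm that returns $\hat g$ with $|\hat g-g|\le\delta$ with probability at least $2/3$, using*

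$$\mathcal T=O\big(T(\Gamma/\delta+n^4)\big)\qquad\text{and}\qquad O\big(\Xi^2/\delta^2+n^4\big)\ \text{copies}.$$

*Proof.* See Appendix B.3. ∎

### C. Lower bounds

**Theorem 4.** *Fix any schedules and any $\theta$. Suppose an algorithm achieves Euclidean error $\delta$ with probability at least $2/3$ on every finite-dimensional instance of (1) with these schedules and $\|H_k\|\le1$.*

*(i) Its evolution time is at least $T(\Gamma/(7\delta)-8n)$. This holds even if the states are known and the algorithm may run the dynamics at other parameter values.*

*(ii) It uses at least $\Xi^2/(40\delta^2)-10n$ copies. This holds even if the Hamiltonian is known.*

*(iii) Moreover, for all $\alpha,K,T,M$ there are schedules with $|\partial f_k/\partial\theta_m|\le\alpha$ for which $L_\infty$ error $\delta$, with probability at least $2/3$, requires*

$$\mathcal T\ge T\Big(\frac{\alpha KT\sqrt d}{96\,\delta}-8d\Big),\qquad d=\lfloor\log_2 2M\rfloor .$$

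*Proof.* See Appendix C. ∎

For a small absolute constant $c$, the optimal evolution time is thus $\Theta(T\Gamma/\delta)$ whenever $\delta\le c\Gamma/n$. When $\delta\le c\Gamma/n^4$, Theorem 3 is optimal in both resources.

### D. Cost for gradient estimation and training

**Corollary 5.** *Under Assumption 1, let $|\partial f_k/\partial\theta_m|\le\alpha$ and $\delta\le\alpha KT$. Then the first two rows of Table II are achieved with probability at least $2/3$.*

*Suppose further that these assumptions and $|A_T|\le\mathsf A$ hold at every $\theta$, that $\nabla\mathcal L$ is $\mathsf L$-Lipschitz, and that $\mathcal L$ satisfies the $\mu$-Polyak–Łojasiewicz inequality. Then, for small $\Delta$, the third row suffices to reach $\mathcal L-\mathcal L_{\min}\le\Delta$ with probability at least $2/3$.*

*Proof.* See Appendix B.4. ∎

**Table II.** Evolution time divided by $T$. The middle column also bounds the number of copies that we use.

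| Task | Leading cost in [1] | This paper |
|---|---|---|
| $L_\infty$ error | $O\big((\alpha KT/\delta)^2\log 2M\big)$ | $O\big((\alpha KT/\delta)\sqrt{\log 2M}\big)$ |
| $L_2$ error | $O\big(M(\alpha KT/\delta)^2\big)$ | $O\big(\sqrt M\,\alpha KT/\delta\big)$ |
| Training | $\widetilde O\Big(\frac{\mathsf LM(\mathsf A\alpha KT)^2}{\mu^2\Delta}\Big)$ | $\widetilde O\Big(\frac{\mathsf L\sqrt M\,\mathsf A\alpha KT}{\mu^{3/2}\Delta^{1/2}}\Big)$ |

By Theorem 4(iii), our first bound is optimal for $\delta\le c\alpha KT/\sqrt{\log2M}$, including its logarithm. By Theorem 4(i) with $J\equiv\alpha(1,\dots,1)$, our second bound is optimal for $\delta\le c\alpha KT$.

*Example 6 (Layered quantum neural network).* Let $T=M$, and let $\theta_m$ multiply a single Pauli generator during $[m-1,m]$. Then $\Gamma=M$ and $\Xi=\sqrt M$. For Euclidean error $\delta$, the method of [3] takes $\widetilde O(M/\delta)$ runs, and simulating its state access from copies in the standard way takes $\widetilde O(M^2/\delta^2)$ copies. Theorem 3 uses evolution time $O(TM/\delta)$ and only $O(M/\delta^2)$ copies once $\delta\le M^{-3}$.

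## IV. Summary and Outlook

At high precision, a QNODE gradient can be estimated at the Heisenberg limit in evolution time and at the statistical limit in copies simultaneously. Both limits can be read from the Jacobian of the schedules.

The results have three limitations. First, the algorithms need quantum memory and long coherent circuits, and we have not optimised the number of known gates. Second, the time lower bounds are black-box bounds, with an unknown and possibly strong drift. Third, we do not determine the optimal cost when $\Gamma/\delta\lesssim n$, or whether both optima can be attained together when $n\lesssim\Gamma/\delta\lesssim n^4$.

## References

1. Y. Cao, S. Jin, N. Liu, *Quantum neural ordinary and partial differential equations*, arXiv:2508.18326.
2. S. P. Jordan, Phys. Rev. Lett. **95**, 050501 (2005).
3. A. Gilyén, S. Arunachalam, N. Wiebe, *Optimizing quantum optimization algorithms via faster quantum gradient computation*, SODA 2019.
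4. X. Li, C. Wang, *Efficient quantum algorithms for quantum optimal control*, arXiv:2304.02613.
5. W. J. Huggins et al., Phys. Rev. Lett. **129**, 240501 (2022).
6. J. van Apeldoorn, A. Cornelissen, A. Gilyén, G. Nannicini, *Quantum tomography using state-preparation unitaries*, SODA 2023.
7. A. Cornelissen, Y. Hamoudi, S. Jerbi, *Near-optimal quantum algorithms for multivariate mean estimation*, arXiv:2111.09787.
8. A. Abbas et al., *On quantum backpropagation, information reuse, and cheating measurement collapse*, arXiv:2305.13362.
9. F. G. Jeronimo, Q. Huang, L. Liu, *Dimension-free polylogarithmic quantum shadow tomography*, arXiv:2608.06345.
10. S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, J. Wright, *Pretty good shadow tomography*, arXiv:2610.06781.
11. D. Li, *The one and the many: polynomial-time shadow tomography*, arXiv:2612.32995.
12. A. Belovs, S. Jeffery, D. Yolcu, *Taming quantum time complexity*, Quantum **8**, 1444 (2024).
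13. R. Kothari, R. O'Donnell, *Mean estimation when you have the source code; or, quantum Monte Carlo methods*, SODA 2023.
14. L. Tang, *More-efficient quantum multivariate mean value estimator from generalized Grover operator*, arXiv:2504.06940.
15. B. Chen, M. Gao, X. Wang, S. Zhou, *Time-dependent Hamiltonian simulation with optimal query complexity*, arXiv:2608.06094.
16. D. An, D. Dong, C. Shao, Y. Zhang, C. Zhao, *Transducer-based linear combination of unitaries: theory and applications*, arXiv:2609.40073.
17. D. W. Berry, A. Rawat, S. Simon, G. H. Low, *Root-sparsity scaling for Hamiltonian simulation, differential equations and linear-system solvers*, arXiv:2610.02939.
18. Z. Ji, Y.-K. Liu, F. Song, *Pseudorandom quantum states*, CRYPTO 2018.
19. P. Sinha, *Dimension independent and computationally efficient shadow tomography*, arXiv:2411.01420.
20. M. Guţă, B. Janssens, J. Kahn, Commun. Math. Phys. **277**, 127 (2008).
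21. W. Górecki, R. Demkowicz-Dobrzański, H. M. Wiseman, D. W. Berry, Phys. Rev. Lett. **124**, 030501 (2020).
22. R. D. Gill, B. Y. Levit, Bernoulli **1**, 59 (1995).
23. G. Brassard, P. Høyer, M. Mosca, A. Tapp, *Quantum amplitude amplification and estimation*, arXiv:quant-ph/0005055.
24. E. Tang, J. Wright, M. Zhandry, *Conjugate queries can help*, arXiv:2510.07622; see also F. Girardi, F. A. Mele, L. Lami, arXiv:2511.23451, Lemma 1.

## Appendix A: Phase synthesis along the time axis

### 1. Reusing a catalyst

Let $u_R$ be the uniform unit vector in $\mathbb C^R$. The following observation is from [12].

**Lemma 7.** *Let a unitary $\mathcal V$ on $\mathcal A\oplus\mathcal B$ map $\xi\oplus c$ to $\xi'\oplus c$. Let $\mathcal V^{(R)}$ act on $(\mathbb C^R\otimes\mathcal A)\oplus\mathcal B$ by applying $\mathcal V$ to each of the $R$ slots in turn, always together with $\mathcal B$. Then*

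$$\mathcal V^{(R)}\big(u_R\otimes\xi\oplus c/\sqrt R\big)=u_R\otimes\xi'\oplus c/\sqrt R .$$

*In particular, $\|\mathcal V^{(R)}(u_R\otimes\xi)-u_R\otimes\xi'\|\le2\|c\|/\sqrt R$.*

*Proof.* Each application changes one slot from $\xi/\sqrt R$ to $\xi'/\sqrt R$ and returns $c/\sqrt R$. The second claim follows by unitarity. ∎

We call $c$ the catalyst. It is never prepared.

### 2. The two-way walk

Let $P$ be a projector on a Hilbert space $\mathcal K$. Let $X_1,\dots,X_D$ be self-adjoint, with each $X_jP$ everywhere defined and bounded. Put $X_P=\sum_jPX_jP$. For $\Phi$ in the common domain of the $X_j$, define

$$I_j=\sum_{l>j}X_l\Phi\quad(0\le j\le D),\qquad \nu(\Phi)^2=\|I_0\|^2+\frac1D\sum_{j=1}^D\|I_j\|^2 .$$

The walk acts on $\mathbb C^D\otimes\mathbb C^2\otimes\mathcal K$, with labels $|j,\to\rangle$ and $|j,\leftarrow\rangle$. A *step* has two parts.

1. At site $j$, apply $(2-iX_j)(2+iX_j)^{-1}$ to the symmetric combination of the two directions. Leave the antisymmetric combination unchanged.
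2. Move one site in the direction of the arrow. At the ends, send $|D,\to\rangle$ to $|D,\leftarrow\rangle$ and $|1,\leftarrow\rangle$ to $|1,\to\rangle$.

Apply the construction of Lemma 7 to a step, with $\mathcal A=|1,\to\rangle\otimes\mathcal K$ and $R=D$. Call $\mathbb C^D\otimes\mathcal A$ the *buffer* and $\mathcal B=\mathcal A^\perp$ the *line*. Add a second copy of the buffer, called the *port*, as a further direct summand.

A *round* first applies

$$\sigma_x\otimes P-\mathbf 1\otimes(1-P)=|+\rangle\langle+|\otimes(2P-1)-|-\rangle\langle-|\otimes\mathbf 1\tag{4}$$

to port and buffer, where $\sigma_x$ exchanges the two. It then performs the $D$ steps on buffer and line. Thus a round uses one controlled reflection $2P-1$.

**Lemma 8.** *For each $\Phi\in\operatorname{ran}P$ there is a vector $c(\Phi)$ in buffer and line such that a round maps*

$$u_D\otimes(1+iX_P)\Phi\ \oplus\ c(\Phi)\ \longmapsto\ u_D\otimes(1-iX_P)\Phi\ \oplus\ c(\Phi),$$

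*where the first summand lies in the port. Moreover, $\|c(\Phi)\|^2\le3\|\Phi\|^2+2\nu(\Phi)^2$.*

*Proof.* Put $\Phi_j^\pm=\Phi\pm iI_j$. Since $I_{j-1}-I_j=X_j\Phi$,

$$\Phi_{j-1}^++\Phi_j^-=(2+iX_j)\Phi,\qquad \Phi_j^++\Phi_{j-1}^-=(2-iX_j)\Phi,\qquad \Phi_{j-1}^+-\Phi_j^-=\Phi_j^+-\Phi_{j-1}^- .$$

The first part of a step therefore sends the pair $(\Phi_{j-1}^+,\Phi_j^-)$ at site $j$ to $(\Phi_j^+,\Phi_{j-1}^-)$. Also $\Phi_D^+=\Phi_D^-$. Hence a full step maps $|1,\to\rangle\Phi_0^+\oplus c_0$ to $|1,\to\rangle\Phi_0^-\oplus c_0$, where

$$c_0=\sum_{j=2}^D|j,\to\rangle\Phi_{j-1}^++\sum_{j=1}^D|j,\leftarrow\rangle\Phi_j^- .$$

Set $c(\Phi)=u_D\otimes\Phi_0^-\oplus c_0/\sqrt D$. Because

$$\Phi_0^\pm=(1\pm iX_P)\Phi\pm i(1-P)I_0,$$

the gate (4) changes the port to $u_D\otimes(1-iX_P)\Phi$ and the buffer to $u_D\otimes\Phi_0^+$. By Lemma 7, the $D$ steps restore the buffer to $u_D\otimes\Phi_0^-$ and preserve the line.

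Finally, $\langle\Phi,I_j\rangle$ is real, so $\|\Phi_j^\pm\|^2=\|\Phi\|^2+\|I_j\|^2$. Summing gives the norm bound. ∎

### 3. From the Cayley transform to the exponential

**Proposition 9.** *For each $\eta\in(0,1/2)$ there is a constant $C_\eta$ with the following property. For every $\Lambda\ge1$ there is a circuit made of at most $C_\eta\Lambda$ controlled rounds or inverse rounds for the operators $X_j/\Lambda$, and of gates depending only on $\eta,\Lambda,D$. Suppose a unit vector $\Phi\in\operatorname{ran}P$ satisfies*

$$\nu(\Phi)\le\eta\Lambda,\qquad \nu\big(h(X_P)\Phi\big)\le\Lambda\tag{5}$$

*for every $C_\eta$-Lipschitz $h:\mathbb R\to\mathbb C$ with $|h|\le1$. Then the circuit maps $\Phi$ to within $6\eta$ of $e^{-iX_P}\Phi$ with its ancillas restored.*

*Proof.* Put

$$Z=\frac{1-iX_P/\Lambda}{1+iX_P/\Lambda}=e^{-2i\arctan(X_P/\Lambda)},\qquad L=\big\lceil2\pi(2+\eta^{-2})\Lambda/\eta\big\rceil .$$

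*Step 1: powers of $Z$.* Let $\Phi'$ be $\Phi$ or $e^{-iX_P}\Phi$, and fix $0\le t<L$. Add a register $\ell\in\mathbb Z_L$. Let $\mathcal V_t$ perform a round if $\ell<t$, and then increase $\ell$ by one on the port only.

For $\ell<L$, the vector $\Phi_\ell=(1+iX_P/\Lambda)^{-1}Z^\ell\Phi'$ has the form $h(X_P)\Phi$. Here $|h|\le1$ and $h$ has Lipschitz constant at most $2+2L/\Lambda$, which we may assume is at most $C_\eta$. By (5), the catalyst of Lemma 8 for the scaled operators satisfies $\|c(\Phi_\ell)\|^2\le5$.

Consider

$$\sum_{\ell=0}^{L-1}|\ell\rangle\,u_D\otimes Z^{\min(\ell,t)}\Phi'\ \oplus\ \sum_{\ell<t}|\ell\rangle\,c(\Phi_\ell).$$

By Lemma 8, $\mathcal V_t$ preserves this vector, except that the port entry at $\ell=0$ changes from $\Phi'$ to $Z^t\Phi'$. The other terms form a catalyst of squared norm at most $6L$. Lemma 7 with $R=\lceil24L/\eta^2\rceil$ therefore implements $\Phi'\mapsto Z^t\Phi'$ to error $\eta$, using $R$ controlled rounds. The same bound holds when $t$ is in superposition, since different values of $t$ give orthogonal errors.

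*Step 2: phase estimation.* Let $\mathcal P$ be ideal $L$-point phase estimation for $Z$, and let $\widetilde{\mathcal P}$ be its implementation by Step 1. For an integer $k>1$, the angular error exceeds $2\pi k/L$ with probability at most $1/(2(k-1))$ [23, Theorem 11]. So it exceeds $\eta/\Lambda$ with probability at most $\eta^2/2$.

Clip the estimate $\hat\vartheta$ of $2\arctan(X_P/\Lambda)$ to $[-\pi/2,\pi/2]$, and put $\hat x=\Lambda\tan(\hat\vartheta/2)$. This map is $\Lambda$-Lipschitz. The circuit is $\widetilde{\mathcal P}^\dagger e^{-i\hat x}\widetilde{\mathcal P}$, and its error is

$$\|e^{-i\hat x}\widetilde{\mathcal P}\Phi-\widetilde{\mathcal P}e^{-iX_P}\Phi\|\le2\eta+\|e^{-i\hat x}\mathcal P\Phi-\mathcal Pe^{-iX_P}\Phi\| .$$

The spectral subspace $|X_P|\le\Lambda$ contributes at most $(\eta^2+4\cdot\eta^2/2)^{1/2}\le2\eta$ to the last term. The rest of $\Phi$ has norm at most $\|X_P\Phi\|/\Lambda\le\nu(\Phi)/\Lambda\le\eta$, so it contributes at most $2\eta$. ∎

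## Appendix B: Proofs of the upper bounds

Throughout, $\eta$ is a sufficiently small absolute constant.

### 1. Common setup

*Purification.* In finite dimension there is, for each $N$, a channel that maps $\rho^{\otimes N}$ to a mixture of states $\psi^{\otimes N}$, with $\psi$ a purification of $\rho$ [24]. Apply it separately to $\rho_0$ and $a_T$. Our bounds hold for each purification, so we may assume copies of a pure state $\iota=|+\rangle|a_T\rangle|\rho_0\rangle$.

Let $\Psi$ be $\iota$ with $U(T,0)$ applied to the adjoint system. Let $W(s)=U(0,s)\otimes U(0,s)$ act on the adjoint and forward systems, and put $A(s,k)=W(s)^\dagger B_kW(s)$. Then

$$r(s,k)=\langle\Psi,A(s,k)\Psi\rangle,\qquad \|A(s,k)\Psi\|^2=\tfrac12\operatorname{tr}\big(H_k^2(a(s)+\rho(s))\big)\le1 .$$

*Time nodes.* Divide $[0,T]$ into $N_t$ equal intervals, which divides $\Omega$ into $KN_t$ cells. Give each cell the weight $J_j=\int_{\rm cell}J$ and an independent uniform node $(s_j,k_j)$ in it. Add $KN_t$ equally spaced nodes of weight zero, starting at time $0$. After sorting, there are $D=2KN_t$ nodes, with $s_1=0$ and $0\le s_{j+1}-s_j\le2T/D$. Put

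$$A_j=A(s_j,k_j),\qquad G=\sum_jJ_jA_j,\qquad \bar g=\langle\Psi,G\Psi\rangle .$$

Let $\bar J$ be the cellwise average of $J$. Then $\mathbb E\bar g=\int\bar Jr$, and since $|r|\le1$,

$$\mathbb E|\bar g-g|\le\Big(\sum_j|J_j|^2\Big)^{1/2}+\int_\Omega|\bar J-J| .\tag{6}$$

The right side depends only on $J$ and $N_t$. It tends to zero as $N_t\to\infty$, because $\max_j|J_j|\to0$, $\sum_j|J_j|\le\Gamma$ and $\bar J\to J$ in $L^1$. We condition on the nodes from now on.

*Cost of a round.* We use Appendix A with $X_j=(J_j\cdot p)A_j$, controlled on the momentum $p\in\mathbb R^n$ of a pointer. Conjugate the walk by $\sum_j|j\rangle\langle j|\otimes W(s_j)$. This does not affect the port or buffer, since $s_1=0$.

The first part of a step becomes a known function of $p$ and $B_{k_j}$. The second part propagates both systems between neighbouring nodes, using two calls of length $2T/D$. So the $D$ steps cost evolution time $4T$, however large $D$ is.

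For the reflection, apply $U(0,T)$ to the active adjoint system. Then reflect about the symmetric subspace of the active register and $N-1$ stored copies of $\iota$, and apply $U(T,0)$. A round thus costs $6T$ in total.

Nothing else acts on the stored copies. After a fixed change of basis on them, the initial state is $\Psi^{\otimes N}$ and the reflection is $2P_{\rm sym}-1$, where $P_{\rm sym}$ projects onto the symmetric subspace.

*The pointer.* We use the real, centred Gaussian wavefunction with position covariance $\mathsf C$. Its momentum has law $\mathcal N(0,\mathsf C^{-1}/4)$.

**Lemma 10.** *If $\mathsf C\succeq\mathsf M_q/Q^2$, then $\mathbb E_p\,\nu(\Psi)^2\le Q^2/2$.*

*Proof.* We have $I_j=\int(J\cdot p)\,v$, where $v=A_l\Psi$ on each cell $l>j$ and $v=0$ elsewhere. The components $\varphi_1,\dots,\varphi_n$ of $\mathsf M_q^{-1/2}J/q$ are orthonormal in $L^2(q)$. Since $\mathsf C^{-1}\preceq Q^2\mathsf M_q^{-1}$, Bessel's inequality gives

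$$\mathbb E_p\|I_j\|^2\le\frac{Q^2}4\sum_{m=1}^n\Big\|\int_\Omega\varphi_m\,v\,q\Big\|^2\le\frac{Q^2}4\int_\Omega\|v\|^2q\le\frac{Q^2}4 .$$

Insert this into the definition of $\nu$. ∎

### 2. Proof of Theorem 2

Take $\mathsf C=\mathsf M_q/Q^2$ and $\Lambda=Q/\eta^2$. First suppose that the exact reflection with $P=|\Psi\rangle\langle\Psi|$ is available. Then $X_P=(p\cdot\bar g)P$, so $h(X_P)\Psi$ is a multiple of $\Psi$, and (5) holds whenever $\nu(\Psi)\le Q/\eta$.

By Lemma 10 and Markov's inequality, the remaining momenta have probability at most $\eta^2/2$. They contribute at most $2\eta$ to the norm error. Proposition 9 therefore applies $e^{-ip\cdot\bar g}$ to the pointer with error at most $8\eta$, using $O(Q)$ rounds.

Measuring the position of the ideal state gives $\mathcal N(\bar g,\mathsf C)$. Its total variation distance from $\mathcal N(g,\mathsf C)$ is at most $|\mathsf C^{-1/2}(\bar g-g)|$. By (6), we can choose $N_t$ so that this has mean at most $\eta$.

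It remains to replace the exact reflection, as in [18]. For $\xi\perp\Psi$,

$$\|P_{\rm sym}(\xi\otimes\Psi^{\otimes(N-1)})\|=\|\xi\|/\sqrt N,$$

and the same holds with ancillas attached. Each replacement therefore costs at most $2/\sqrt N$ along the ideal computation. With $N=O(Q^2)$ the total is at most $\eta$. The evolution time is $O(QT)$, and taking $\eta$ small completes the proof. ∎

### 3. Proof of Theorem 3

Take $q=|J|/\Gamma$ and

$$Q=\max\{1,10\Gamma/\delta\},\qquad N=\lceil2500\,\Xi^2/\delta^2+C_0n^4\rceil,$$

where $C_0\ge1$ is a large constant depending on $\eta$. By (3), $Q^2\le nN$. Choose $N_t$ so that $|\bar g-g|\le\delta/10$ with probability at least $0.99$.

Now $\|A_j\|\le1$. The definition of $\Xi$ and (3) give, for every unit vector $\Phi$ and every $e\in\mathbb R^n$,

$$\sum_m\|G_m\Phi\|^2\le\Xi^2,\qquad \|e\cdot G\|\le\Xi|e| .\tag{7}$$

*Step 1: pilot experiment.* Define the real-linear map $\mathsf Se=(e\cdot G)\Psi$. With the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, put

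$$\Sigma=\mathsf S^\top\mathsf S=\sum_{j,l}J_jJ_l^\top\operatorname{Re}\langle\Psi,A_jA_l\Psi\rangle .$$

By (7), $\operatorname{tr}\Sigma\le\Xi^2$.

Draw $j$ and $l$ independently with probabilities proportional to $|J_j|$ and $|J_l|$. Dilate $A_j$ and $A_l$ to unitaries, using one extra qubit each. A Hadamard test then gives a sign with mean $\operatorname{Re}\langle\Psi,A_jA_l\Psi\rangle$, using one copy and evolution time $O(T)$. Reweighting gives an unbiased estimator of $\Sigma$ with Frobenius norm at most $\Gamma^2$.

Average $100n^4$ such estimators and symmetrise. With probability at least $0.99$, the Frobenius error is at most $\Gamma^2/n^2$. Add $(\Gamma^2/n^2)\mathbf 1$ to obtain $\hat\Sigma$. On this event,

$$\Sigma\preceq\hat\Sigma,\qquad \operatorname{tr}\hat\Sigma\le\Xi^2+2\Gamma^2/n\le3\Xi^2 .$$

The algorithm aborts if $\hat\Sigma$ is not positive semidefinite. Otherwise it takes $N$ further copies and the pointer covariance

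$$\mathsf C=\mathsf M_q/Q^2+\hat\Sigma/N .$$

We condition on success of the pilot.

*Step 2: the circuit couples the pointer to all copies.* Let $X=p\cdot G$, and take $P=P_{\rm sym}$, with the $X_j$ acting on register 1. On the symmetric subspace,

$$X_P=\bar X:=\frac1N\sum_{l=1}^NX^{(l)}$$

holds exactly. We verify (5) for $\Phi=\Psi^{\otimes N}$ and $\Lambda=Q/\eta^2$.

Put $\lambda=(p^\top\mathsf M_qp)^{1/2}$. Cauchy–Schwarz gives $\sum_j\|X_j\|\le\int|J\cdot p|\le\lambda$. Hence $\nu$ is a seminorm bounded by $\sqrt2\lambda\|\cdot\|$. Since $p$ is Gaussian,

$$\mathbb E\lambda^2\le nQ^2/4,\qquad \mathbb E\lambda^4\le3(nQ^2/4)^2 .\tag{8}$$

Write $\bar X=X^{(1)}/N+X'$, and let $h$ be as in (5). The two summands commute, so

$$\|(h(\bar X)-h(X'))\Psi^{\otimes N}\|\le C_\eta\|X\Psi\|/N\le C_\eta\,\nu(\Psi)/N .$$

The vector $h(X')\Psi^{\otimes N}$ is $\Psi$ tensored with a vector of norm at most one. Therefore

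$$\nu\big(h(\bar X)\Psi^{\otimes N}\big)\le\nu(\Psi)\big(1+\sqrt2\,C_\eta\lambda/N\big).$$

Outside a set of momenta of probability at most $\eta^2$, Lemma 10 and (8) give $\nu(\Psi)\le Q/\eta$ and $\lambda\le\sqrt n\,Q/\eta$. Also $\sqrt n\,Q/N\le n/\sqrt N\le C_0^{-1/2}$. So (5) holds for these momenta when $C_0$ is large.

By Proposition 9, $O(Q)$ rounds produce, to error $O(\eta)$, the state obtained by applying

$$e^{-i\bar X}=\big(e^{-iX/N}\big)^{\otimes N}$$

to the pointer and $\Psi^{\otimes N}$. We analyse this ideal state.

*Step 3: back-action.* Let $y=i\nabla_p$ be the pointer position. Duhamel's formula gives

$$e^{i\bar X}\,y\,e^{-i\bar X}=y+\frac1N\sum_l\widetilde G^{(l)},\qquad \widetilde G=\int_0^1e^{i\tau X/N}Ge^{-i\tau X/N}\,d\tau .$$

By (7) and convexity, $\sum_m\|\widetilde G_m\Psi\|^2\le\Xi^2$. Put $b(p)=\langle\Psi,\widetilde G\Psi\rangle-\bar g$. For fixed $p$ the $N$ registers are independent, so the measured position $\hat g$ satisfies

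$$\big(\mathbb E|\hat g-\bar g|^2\big)^{1/2}\le\sqrt{\operatorname{tr}\mathsf C}+\frac\Xi{\sqrt N}+\big(\mathbb E|b|^2\big)^{1/2}.\tag{9}$$

For a unit vector $e$ we have

$$i\langle\Psi,[X,e\cdot G]\Psi\rangle=-2\operatorname{Im}\langle\mathsf Sp,\mathsf Se\rangle,\qquad \|[X,[X,e\cdot G]]\|\le4\lambda^2\Xi .$$

Taylor's theorem in $\tau$ gives $b=b_1+b_2$, where

$$b_1=-\frac1N\,\mathsf S^\top i\,\mathsf Sp,\qquad |b_2|\le\frac{2\Xi\lambda^2}{3N^2}.$$

Multiplication by $i$ is a real orthogonal map, and $\mathsf C\succeq\Sigma/N$. Hence

$$\mathbb E|b_1|^2\le\frac{\|\mathsf S\|_F^2\,\|\mathsf S\mathsf C^{-1/2}\|^2}{4N^2}\le\frac{\Xi^2}{4N}.$$

By (8), $Q^2\le nN$ and $N\ge n^4$,

$$\big(\mathbb E|b_2|^2\big)^{1/2}\le\Xi nQ^2/N^2\le\Xi/\sqrt N .$$

Finally, $\operatorname{tr}\mathsf C\le\Gamma^2/Q^2+3\Xi^2/N$. The right side of (9) is thus at most $\Gamma/Q+5\Xi/\sqrt N\le\delta/5$.

It follows that $|\hat g-\bar g|>0.9\delta$ has probability below $0.05$ in the ideal state. The nodes, the pilot and the circuit error add at most $0.02+O(\eta)$ to the failure probability. The total is below $1/3$, and the resources are as stated. ∎

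### 4. Proof of Corollary 5

Take $q=1/(KT)$ in Theorem 2, so that $(\mathsf M_q)_{mm}\le(\alpha KT)^2$. A Gaussian union bound gives the first row with $Q=\alpha KT\sqrt{2\log(20M)}/\delta$. Markov's inequality gives the second with $Q=4\sqrt M\alpha KT/\delta$.

For training, a gradient step of size $1/\mathsf L$ with gradient error $e$ changes the loss by at most $(|e|^2-|\nabla\mathcal L|^2)/(2\mathsf L)$. The Polyak–Łojasiewicz inequality then gives

$$\mathcal L_{\rm new}-\mathcal L_{\min}\le(1-\mu/\mathsf L)(\mathcal L-\mathcal L_{\min})+|e|^2/(2\mathsf L).$$

So $\widetilde O(\mathsf L/\mu)$ steps with $|e|^2\le\mu\Delta$ suffice.

At each step, use the second row with $\delta=\sqrt{\mu\Delta}/(6\mathsf A)$ and repeat it logarithmically many times. Keep an estimate that lies within $2\delta$ of more than half of the repetitions. By a Chernoff bound and a union bound, with probability at least $2/3$ every kept estimate is within $3\delta$ of $g$. ∎

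## Appendix C: Proof of Theorem 4

### 1. The instances

On $\mathbb C|0\rangle\oplus\mathbb C^n$, define $E(x)=i(|x\rangle\langle0|-|0\rangle\langle x|)$ for $x\in\mathbb R^n$. This is linear in $x$ and has norm $|x|$. With $\hat x=x/|x|$,

$$e^{-iE(x)}|0\rangle=\cos|x|\,|0\rangle+\sin|x|\,|\hat x\rangle .$$

Let $v$ be a step function from $\Omega$ to the unit ball of $\mathbb R^n$, equal to $v_{c,k}$ on the $c$-th time interval. Add a clock register and set

$$H_k=\sum_c|c\rangle\langle c|\otimes E(v_{c,k}).$$

Let a known Hamiltonian $H_{\rm clk}(t)$ move the clock from $|c\rangle$ to $|c+1\rangle$ in a short window at the end of each interval but the last. Write $\gamma(s)$ for the clock state, starting in the first interval, and put

$$\bar v(s,k)=\sum_c|\gamma_c(s)|^2v_{c,k},\qquad S=\int_\Omega J\bar v^\top .$$

By refining the intervals and shortening the windows, $S$ can approximate $\int Jv^\top$ for any measurable $v$ with $|v|\le1$.

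We use two families indexed by $x$. In both, the initial state is $\gamma(0)\otimes|0\rangle$, and the drift is chosen so that the total Hamiltonian at the given $\theta$ is as follows.

- **(Unknown drift):** The Hamiltonian is $H_{\rm clk}(t)+E(x)/T$, and $a_T$ is the pure state $\gamma(T)\otimes|0\rangle$.
- **(Unknown target):** The Hamiltonian is $H_{\rm clk}(t)$, and $a_T$ is the pure state $\gamma(T)\otimes e^{iE(x)}|0\rangle$.

In either family, the forward and adjoint vectors at time $s$ are $\psi_l=\gamma(s)\otimes(\cos\phi_l\,|0\rangle+\sin\phi_l\,|\hat x\rangle)$ for $l=1,2$, with $\phi_1-\phi_2=|x|$. Thus

$$\langle\psi_2,\psi_1\rangle=\cos|x|,\qquad \langle\psi_1,H_k\psi_2\rangle=i(\bar v\cdot\hat x)\sin|x| .$$

Substituting into (2) gives

$$g=-Sz(x),\qquad z(x)=\tfrac12\sin(2|x|)\,\hat x .\tag{10}$$

The derivative $z'(x)$ has radial eigenvalue $\cos2|x|$ and $n-1$ tangential eigenvalues $\sin(2|x|)/(2|x|)$. On $|x|\le1/3$, the map $z$ is therefore a diffeomorphism, its image contains $|z|\le1/4$, and

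$$\|z'(x)^{-1}\|\le2,\qquad |\nabla\log\det z'(x)|\le2n .\tag{11}$$

Let $\chi$ be the $L^2$-normalised function $\prod_l\cos(2\pi\sqrt n\,x_l)$ on the cube $|x_l|\le1/(4\sqrt n)$, extended by zero. It is supported in the ball of radius $1/4$. For every $e\in\mathbb R^n$ it satisfies $\|\partial_e\chi\|^2=4\pi^2n|e|^2$, so $\|\nabla\chi\|=2\pi n$.

We also use $\Pi(e)=e/\max\{|e|,\delta\}$. This map is Lipschitz and $|\Pi|\le1$. Its derivative is positive semidefinite almost everywhere, and equals $\mathbf 1/\delta$ when $|e|<\delta$.

### 2. Evolution time: parts (i) and (iii)

Use the unknown-drift family, and defer all measurements. Let $F(x)$ be $\chi(x)$ times the state of the algorithm on input $x$. Norms of $F$ include integration over $x$, so $\|F\|=1$. Initially $\|\nabla F\|=2\pi n$, and known unitaries preserve this quantity.

During a call of length $\tau$, parameterised by $\sigma\in[0,\tau]$,

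$$i\partial_\sigma F=\big(H_{\rm known}(\sigma)+\mathsf E(x)\big)F .$$

Here $H_{\rm known}$ does not depend on $x$, and $\mathsf E(x)$ is linear in $x$ with norm at most $|x|/T$. This remains true at any other parameter value. Differentiating and applying Plancherel's theorem in $x$ gives

$$\frac d{d\sigma}\|\nabla F\|^2=2\operatorname{Re}\sum_l\langle\partial_lF,-i(\partial_l\mathsf E)F\rangle=-2\int\langle\hat F(p),\mathsf E(p)\hat F(p)\rangle\,dp\le\frac2T\|\nabla F\| .$$

At the end of the algorithm, therefore, $\|\nabla F\|\le2\pi n+\mathcal T/T$.

Let $\mathbb E$ denote the average over $x\sim\chi^2$ and the output $\hat g$. Let $\beta(z,\hat g)$ be a bounded vector field, uniformly Lipschitz in $z$, and put $\tilde\beta=z'(x)^{-1}\beta(z(x),\hat g)$. The change-of-variables formula for the divergence is

$$\operatorname{div}_z\beta=\operatorname{div}_x\tilde\beta+\tilde\beta\cdot\nabla\log\det z' .$$

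Integration by parts gives

$$\mathbb E\operatorname{div}_x\tilde\beta=-2\operatorname{Re}\langle F,\tilde\beta\cdot\nabla F\rangle\le2\sup|\tilde\beta|\,\|\nabla F\| .$$

Combining these with (11),

$$\mathbb E\operatorname{div}_z\beta\le4\sup|\beta|\,(\mathcal T/T+8n).\tag{12}$$

*Part (i).* Approximate $v=J/|J|$ so that $\operatorname{tr}S\ge6\Gamma/7$. By the polar decomposition, applying one orthogonal map to all the $v_{c,k}$ makes $S$ positive semidefinite without decreasing its trace.

Take $\beta=\Pi(Sz+\hat g)$. Its divergence is the trace of a product of two positive semidefinite matrices, so it is nonnegative. By (10), it equals $\operatorname{tr}S/\delta$ almost everywhere on the success event. Hence (12) gives

$$\frac23\cdot\frac{6\Gamma}{7\delta}\le4(\mathcal T/T+8n),$$

which is (i).

*Part (iii).* Divide $[0,T]$ into $d$ equal intervals. Index $2^{d-1}\le M$ of the parameters by the sign vectors $\epsilon\in\{\pm1\}^d$ with $\epsilon_1=1$. Choose schedules linear in $\theta$, with $J_\epsilon(s,k)=\alpha\epsilon_c$ on the first half of interval $c$ and $J=0$ otherwise.

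Use the construction in dimension $d$, with $v_{c,k}$ the $c$-th basis vector. Move the clock during the second halves. Then, exactly,

$$\|Sz\|_\infty=\frac{\alpha KT}{2d}\|z\|_1 .$$

Let $\hat z$ minimise $\|S\hat z+\hat g\|_\infty$, and put $\varepsilon=4\delta/(\alpha KT)$. On success, $\|z-\hat z\|_1\le d\varepsilon$, so at least $d/2$ coordinates of $z-\hat z$ have modulus at most $2\varepsilon$.

Let $\beta_c$ be $(z_c-\hat z_c)/(2\varepsilon)$ clipped to $[-1,1]$. Then $|\beta|\le\sqrt d$. Its divergence is nonnegative, and is at least $d/(4\varepsilon)$ almost everywhere on success. Now (12) gives $\mathcal T/T\ge\sqrt d/(24\varepsilon)-8d$, which is (iii).

### 3. Copies: part (ii)

Use the unknown-target family with $\|S\|_F^2\ge0.9\,\Xi^2$, and parameterise it directly by $z$. The only unknown input consists of $N$ copies of the real unit vector $\xi_z=e^{iE(x(z))}|0\rangle$.

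By (11), $\|\partial_e\xi_z\|\le2|e|$, and this derivative is orthogonal to $\xi_z$. Hence $\|\partial_e\xi_z^{\otimes N}\|^2\le4N|e|^2$.

The purified algorithm is an isometry independent of $z$. Let $F(z)$ be $\chi(z)$ times its final state. Then

$$\|\partial_eF\|^2\le4(N+\pi^2n)|e|^2 .$$

Take $\beta=S^\top\Pi(Sz+\hat g)$, and average over $z\sim\chi^2$ and the output. The divergence of $\beta$ is nonnegative, and equals $\|S\|_F^2/\delta$ almost everywhere on success. Integration by parts gives

$$\frac{2\|S\|_F^2}{3\delta}\le\mathbb E\operatorname{div}\beta\le2\|S\nabla F\|\le4\|S\|_F\sqrt{N+\pi^2n}.$$

Therefore $N\ge\|S\|_F^2/(36\delta^2)-\pi^2n\ge\Xi^2/(40\delta^2)-10n$. ∎
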